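# A sharp regularity threshold for scalar null controllability of the one-dimensional heat equation with time-dependent dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation on $(0,1)$ with unit diffusivity and dynamic boundary conditions containing time-dependent potentials $b_0,b_1$. One scalar control acts at a point, or uniformly on an interval. For $b_0=b_1=0$, almost every such actuator gives null controllability. We show that, if the actuator is not centred at $1/2$, null controllability fails for Baire-generic $C^\infty$ potentials. We then determine how much additional smoothness restores it. Among potentials whose Fourier coefficients are summable against $e^{w(|l|)}$, with $w$ a weight of logarithmic type, null controllability is generic if and only if $\int^\infty d\tau/(\tau w(\tau))<\infty$. This holds for every point other than $1/2$ and for almost every interval. Time dependence can also help: for $b_0(t)=\varepsilon t$, $\varepsilon\ne0$, and $b_1=0$, the system is null controllable from every interior point in every time.

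## 1. Introduction

When the ends of a conducting bar are immersed in well-stirred liquids, each liquid stores heat, and the boundary temperatures obey differential equations of their own. These dynamic boundary conditions appear already in Langer's work [11]. Heat exchange between the liquids and their surroundings adds boundary potentials, which may vary with time. A simple heater has a fixed position and shape, and only its power can be adjusted. It is therefore modelled by a scalar control.

For autonomous equations, scalar controls are well understood through the moment method of Fattorini and Russell [6]. Dolecki [5] found that control from a point requires a minimal time, possibly infinite, which depends on the arithmetic of the point. We refer to [2, 12] for later developments and to [3] for moving actuators.

Null controllability with dynamic boundary conditions and surface diffusion was proved by Maniar, Meyries and Schnaubelt [13]. In one dimension, Ait Ben Hassi, Jakhoukh, Maniar and Zouhair [1] proved it for all bounded time-dependent potentials. They use a Carleman estimate, and their control is an arbitrary function $v(t,x)$ supported in an open set. They contrast this with an earlier treatment by moments, which has controls with separated variables but constant coefficients (reference [10] of [1], known to us only through that description).

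We ask whether the two features can be combined: *does one scalar control suffice when the boundary potentials depend on time?* Neither method applies, and we know of no earlier result on this question. We study
$$
\begin{cases}
\partial_ty-\partial_{xx}y=u(t)\,\mu&\text{in }(0,T)\times(0,1),\\
\partial_ty(t,j)+(-1)^{j+1}\partial_xy(t,j)+b_j(t)y(t,j)=0&\text{on }(0,T),\ j=0,1,\\
(y,y(\cdot,0),y(\cdot,1))_{|t=0}=Y_0\in\mathbb L^2:=L^2(0,1)\times\mathbb R^2,
\end{cases}\tag{1.1}
$$
where $u\in L^2(0,T)$. The actuator has a centre $x_0\in(0,1)$ and a radius $0\le r<\min(x_0,1-x_0)$:
$$
\mu=\delta_{x_0}\ \text{ if }r=0,\qquad \mu=\tfrac1{2r}1_{(x_0-r,x_0+r)}\ \text{ if }r>0 .
$$
We write $\mu(f)=\int f\,d\mu$ and $b=(b_0,b_1)$. The system is *null controllable* at time $T$ if every $Y_0$ can be steered to zero. It is *approximately controllable* if the reachable states are dense in $\mathbb L^2$.

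## 2. Results

A *weight* is a continuous, nondecreasing, concave function $w:[0,\infty)\to[1,\infty)$ such that
$$
w(\tau^2)\le C_w\,w(\tau),\qquad \frac{w(\tau)}{\log\tau}\ \text{ is eventually nondecreasing and tends to }\infty .
$$
The first condition implies that $w$ grows at most like a power of $\log\tau$. Put $\nu=\pi/T$, and let $X_w$ be the space of real $2T$-periodic functions $f=\sum_l\hat f(l)e^{i\nu lt}$ with
$$
\|f\|_w=\sum_{l\in\mathbb Z}|\hat f(l)|e^{w(|l|)}<\infty .
$$
This is a Banach algebra of smooth functions in which trigonometric polynomials are dense. Every function of any Gevrey class near $[0,T]$ agrees on $[0,T]$ with an element of $X_w$. The decisive quantity is
$$
\mathcal I(w)=\int_1^\infty\frac{d\tau}{\tau\,w(\tau)} .
$$

Let $e_n$ be the normalized eigenfunctions for $b=0$, given in (3.3). An index $n\ge1$ is *resonant* if $|\mu(e_n)|<n^{-5/2}$. The actuator is *nonresonant* if there are only finitely many such indices. Almost every point and almost every interval is nonresonant (Section 7).

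**Theorem 1.** *Let $T>0$ and $x_0\ne1/2$.*

*(a) Let $X=X_w$ with $\mathcal I(w)=\infty$, or $X=C^k([0,T])$ with $0\le k\le\infty$. The pairs $b$ for which (1.1) is not approximately controllable at time $T$ are dense in $X^2$. The pairs for which it is approximately controllable but not null controllable at time $T$ form a residual subset of $X^2$.*

*(b) Let $\mathcal I(w)<\infty$. Assume that $r=0$ or that the actuator is nonresonant. Then (1.1) is null controllable at time $T$ for all $b$ in an open dense subset of $X_w^2$.*

For example, take $w(\tau)=\log(\tau_0+\tau)\,[\log\log(\tau_0+\tau)]^p$ with $p>0$ and $\tau_0$ large. Part (a) applies when $p\le1$, and part (b) when $p>1$.

Part (b) follows from a criterion for individual potentials, in which $x_0=1/2$ is allowed.

**Theorem 2.** *Let $\mathcal I(w)<\infty$, $b\in X_w^2$ and $0<T'<T$. Suppose that (1.1) is approximately controllable at time $T'$, and that either*

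*(i) the actuator is nonresonant, or*

*(ii) $r=0$ and $(1-x_0)b_0-x_0b_1$ is not constant on $(T',T)$.*

*Then (1.1) is null controllable at time $T$, with uniformly bounded cost, for all potentials in a neighbourhood of $b$ in $X_w^2$.*

Case (ii) involves no arithmetic condition on $x_0$.

**Corollary 3.** *Let $r=0$ and let $b_1$ be constant. Let $b_0$ be nonconstant, and either a polynomial or a periodic real-analytic function. Then (1.1) is null controllable for every $x_0\in(0,1)$ and every $T>0$.*

The proofs concern the adjoint system. With time reversed and $q(t)=b(T-t)$, it reads
$$
\partial_t\varphi=\partial_{xx}\varphi,\qquad
\partial_t\varphi(t,j)+(-1)^{j+1}\partial_x\varphi(t,j)+q_j(t)\varphi(t,j)=0,\quad j=0,1. \tag{2.1}
$$
The map $b\mapsto q$ preserves all the spaces above.

The threshold has a simple explanation. A solution whose dominant decay rate $\Lambda$ falls according to $\Lambda'=-\Lambda K(\Lambda)$ can be localized in space up to errors $e^{-cK(\Lambda)}$. Corrections of the potentials that are small in $X_w$ can absorb such errors when $K$ is a large multiple of $w$. Such a cascade can last for a fixed time at arbitrarily high frequencies exactly when $\mathcal I(w)=\infty$.

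Section 3 fixes the functional setting. Section 4 constructs the cascades, and Section 5 proves a high-frequency estimate when $\mathcal I(w)<\infty$. The theorems are deduced in Section 6. Section 7 contains examples and the proof of Corollary 3.

## 3. Well-posedness of the system

Let $\|\cdot\|$ be the norm of $\mathbb L^2$, and let $\mathbb H^k=\{(f,f(0),f(1)):f\in H^k(0,1)\}$. We identify a continuous function with the corresponding triple. The operator $Af=(f'',f'(0),-f'(1))$ with domain $\mathbb H^2$ is self-adjoint and nonpositive. It has compact resolvent and form domain $\mathbb H^1$. The potentials are bounded perturbations, and mild solutions of (2.1) are strong for positive times; see [1, Section 3].

If $\|q_j\|_\infty,\|\tilde q_j\|_\infty\le R$, Duhamel's formula and the bound $\|e^{tA}\|_{\mathbb L^2\to\mathbb H^1}\le Ct^{-1/2}$ give, for $0<t\le T$,
$$
\begin{gathered}
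\|\varphi(t)\|+t^{1/2}\|\varphi(t)\|_{\mathbb H^1}\le C\|\varphi(0)\|,\qquad
\|\varphi(t)\|_{\mathbb H^1}\le C\|\varphi(0)\|_{\mathbb H^1},\\
\|\varphi(t)-\tilde\varphi(t)\|_{\mathbb H^1}\le C\|q-\tilde q\|_\infty\|\varphi(0)\|.
\end{gathered}\tag{3.1}
$$
Here $\tilde\varphi$ is the solution with potentials $\tilde q$ and the same initial value.

Since $\mu\in(\mathbb H^1)'$, system (1.1) has a unique variational solution in $C([0,T];\mathbb L^2)\cap L^2(0,T;\mathbb H^1)$. By the usual duality, it is null controllable at time $T$ with cost at most $C$ if and only if all solutions of (2.1) satisfy
$$
\|\varphi(T)\|\le C\|\mu(\varphi)\|_{L^2(0,T)}.\tag{3.2}
$$
It is approximately controllable at time $T'\le T$ if and only if zero is the only solution of (2.1) on $[T-T',T]$ with $\mu(\varphi)\equiv0$.

Solving the eigenvalue equation shows that the eigenvalues of $-A$ are $\lambda_{-1}=0$, with constant eigenfunction $e_{-1}$, and $\lambda_n=k_n^2$ for $n\ge0$, where $k_n>0$ and
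$$
k_n=n\pi+2\vartheta_n,\qquad \vartheta_n=\arctan\frac1{k_n},\qquad e_n(x)=\gamma_n\sin(k_nx-\vartheta_n),\qquad\gamma_n\to\sqrt2 .\tag{3.3}
$$
In particular, for $m\ge-1$, $n\ge2$ and $j=0,1$,
$$
\|e_m\|_\infty\le C,\qquad |e_m(j)|\le\frac C{m+2},\qquad|\lambda_m-\lambda_n|\ge c\,|m-n|(m+n).\tag{3.4}
$$

We also use classical interior regularity. A solution of the heat equation in an open rectangle is analytic in $x$. Together with its derivatives, it is locally of Gevrey class 2 in $t$. If it vanishes with its $x$-derivative along a line $x=\text{const}$ of the rectangle, it vanishes identically.

## 4. The cascade solutions

Moving a solution through many frequencies, and then reading the coefficients off the equation, is a classical way to construct counterexamples to unique continuation; see Miller [14]. Here the interior equation must remain exact, and only the boundary potentials may change.

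**Proposition 4.** *Let $\mathcal I(w)=\infty$, $x_0\ne1/2$ and $\varepsilon>0$. Let $q_0,q_1\in X_w$ be trigonometric polynomials. There are $\tilde q_j\in X_w$ with $\|\tilde q_j-q_j\|_w<\varepsilon$, and a smooth function $\varphi$ on $[0,T]\times\mathbb R$ solving (2.1) with potentials $\tilde q$, such that*
$$
\varphi(t,2x_0-x)=-\varphi(t,x),\qquad\varphi(t,0)\neq0\qquad(0\le t\le T).
$$

*Proof.* Put
$$
\delta=\min\{2x_0,\,2-2x_0,\,|1-2x_0|\},\qquad C_0=2C_w+1,\qquad c_0=\frac{\delta^2}{32C_0}.
$$
Let $K=\kappa w$, where $c_0\kappa=4C_w+1$. Below, $L$ is a large parameter, and all constants are independent of $L$.

**Step 1. The frequency profile.** For $\operatorname{Re}\lambda>-L$, define
$$
\theta(\lambda)=2T-\int_L^\infty\frac{\lambda}{\lambda+s}\,\frac{ds}{sK(s)},\qquad\Theta(\lambda)=\int_0^\lambda\theta .
$$
Since $\mathcal I(w)=\infty$, the function $\theta$ decreases from $2T$ to $-\infty$ on $[0,\infty)$. Also $\theta(L)\ge2T-(\log2)/K(L)$. Thus, for large $L$, each $t\in J:=[-T/2,3T/2]$ determines a unique $\Lambda=\Lambda(t)>L$ with $\theta(\Lambda)=t$. Fix such a $t$ and write $K_*=K(\Lambda)$.

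We have $-\theta'(\lambda)=\int_L^\infty(\lambda+s)^{-2}K(s)^{-1}ds$. Splitting this integral at $\sqrt\Lambda$, and respectively restricting it to $[\Lambda,2\Lambda]$, gives
$$
|\theta'(\lambda)|\le\frac{C_0}{\Lambda K_*}\quad(\operatorname{Re}\lambda\ge\Lambda/2),\qquad
-\theta'(\lambda)\ge\frac1{32\Lambda K_*}\quad(\Lambda/2\le\lambda\le2\Lambda).\tag{4.1}
$$
The function $G(\lambda)=\Theta(\lambda)-\lambda t$ is concave on $[0,\infty)$, with maximum $G_*=G(\Lambda)$. By (4.1) and concavity,
$$
G(\lambda)\le G_*-\frac{|\lambda-\Lambda|}{128K_*}\qquad\text{for }\lambda\in[0,\Lambda/2]\cup[2\Lambda,\infty).\tag{4.2}
$$

**Step 2. One solution for each boundary condition.** Set
$$
E_j(z,x,\lambda)=\cos(\sqrt\lambda\,x)-\sqrt\lambda\sin(\sqrt\lambda\,x)+\sum_l\hat q_j(l)e^{i\nu lz}\,\frac{\sin(\sqrt{\lambda-i\nu l}\;x)}{\sqrt{\lambda-i\nu l}},
$$
$$
\psi_j(z,x)=\int_0^\infty e^{\Theta(\lambda)-\lambda z}E_j(z,x,\lambda)\,d\lambda .
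$$
As $\Theta(\lambda)/\lambda\to-\infty$, the functions $\psi_j$ are entire. They are real for real arguments, and each term of $e^{-\lambda z}E_j$ solves the heat equation. At $x=0$ we have $E_j=1$ and $\partial_xE_j=q_j(z)-\lambda$. Therefore
$$
(\partial_z\psi_j-\partial_x\psi_j+q_j\psi_j)(z,0)=0,\qquad\psi_j(z,0)=h(z):=\int_0^\infty e^{\Theta(\lambda)-\lambda z}d\lambda.\tag{4.3}
$$

**Step 3. Concentration at $x=0$.** We claim that, for $|z-t|\le1/(4\Lambda)$ and real $x$ with $\delta\le|x|\le2$,
$$
|h(z)|\ge\tfrac14e^{G_*},\qquad(|\psi_j|+|\partial_z\psi_j|+|\partial_x\psi_j|)(z,x)\le C\Lambda^3e^{G_*-c_0K_*}.\tag{4.4}
$$
All the integrands involved are bounded by $C(1+\lambda)^2e^{G(\lambda)+\lambda/(4\Lambda)}$. By (4.2), the complement of $[\Lambda/2,2\Lambda]$ contributes $O(e^{G_*-\sqrt\Lambda})$, which is negligible.

On $[\Lambda/2,2\Lambda]$ we have $\operatorname{Re}e^{-\lambda(z-t)}\ge1/2$. On $[\Lambda,\Lambda+1]$ we have $G\ge G_*-C_0/\Lambda$. This proves the bound for $h$.

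For the second bound, write each integrand as a finite sum of terms
$$
e^{G(\lambda)}P(\lambda)\exp\big(\pm i|x|\sqrt{\lambda-i\nu l}\,\big).
$$
Each $P$ is holomorphic and $O(\Lambda^2)$ on the rectangle
$$
\Lambda/2\le\operatorname{Re}\lambda\le2\Lambda,\qquad|\operatorname{Im}\lambda|\le\eta:=\frac{\delta K_*\sqrt\Lambda}{4C_0}.
$$
Since $G'$ is real on the real axis, (4.1) gives on this rectangle
$$
\operatorname{Re}G(\lambda)\le G(\operatorname{Re}\lambda)+\frac{C_0\eta^2}{2\Lambda K_*}=G(\operatorname{Re}\lambda)+c_0K_* .
$$
Move the segment $[\Lambda/2,2\Lambda]$ to $\operatorname{Im}\lambda=\pm\eta$, according to the sign of the term. The vertical sides contribute $O(e^{G_*-\sqrt\Lambda})$, by (4.2). On the horizontal side, $\pm\operatorname{Im}\sqrt{\lambda-i\nu l}\ge\eta/(4\sqrt\Lambda)$, so the last exponential has modulus at most $e^{-2c_0K_*}$. This proves (4.4).

**Step 4. Odd reflection.** The function
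$$
\varphi(z,x)=\psi_0(z,x)+\psi_1(z,1-x)-\psi_0(z,2x_0-x)-\psi_1(z,1-2x_0+x)
$$
solves the heat equation and is odd about $x_0$. At $x=0$, the first term equals $h$ and satisfies the boundary condition, by (4.3). The other terms are evaluated at $1$, $2x_0$ and $1-2x_0$. At $x=1$, the second term plays this role, and the others are evaluated at $1$, $2x_0-1$ and $2-2x_0$. All six arguments have modulus in $[\delta,2]$.

By (4.4), $|\varphi(z,j)|\ge e^{G_*}/8$ on the disc $|z-t|\le1/(4\Lambda)$. Hence
$$
f_j(z)=-\frac{(\partial_z\varphi+(-1)^{j+1}\partial_x\varphi+q_j\varphi)(z,j)}{\varphi(z,j)}
$$
is holomorphic there, and
$$
|f_j(z)|\le\varepsilon_Le^{-4C_ww(\Lambda)},\qquad\varepsilon_L:=C\sup_{s\ge L}s^3e^{-w(s)}\to0\quad(L\to\infty).\tag{4.5}
$$
By construction, $\varphi$ solves (2.1) on $J$ with the real potentials $q_j+f_j$.

**Step 5. Size of the corrections.** Fix a Gevrey-2 cutoff $\chi$, equal to $1$ on $[0,T]$ and supported in the interior of $J$. Let $F_j$ be the $2T$-periodic extension of $\chi f_j$. Put $S_k=\sup_{s\ge1}s^ke^{-4C_ww(s)}$, which is nondecreasing in $k$. By (4.5) and Cauchy's inequalities, $|f_j^{(k)}|\le\varepsilon_L4^kk!\,S_k$ on $J$. Leibniz's rule and integration by parts then give
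$$
|\hat F_j(l)|\le C\varepsilon_L\,(Ck^2/|l|)^kS_k\qquad(k\ge1,\ l\ne0).
$$
For large $|l|$, choose
$$
k=\Big\lfloor4C_w\,\frac{w(\sqrt{|l|})}{\log\sqrt{|l|}}\Big\rfloor .
$$
The monotonicity of $w(s)/\log s$ gives $s^ke^{-4C_ww(s)}\le1$ for $s\ge\sqrt{|l|}$. Hence $S_k\le|l|^{k/2}$. Also $Ck^2\le|l|^{1/4}$, so
$$
|\hat F_j(l)|\le C\varepsilon_L|l|^{-k/4}\le C\varepsilon_L|l|^{1/4}e^{-2C_ww(\sqrt{|l|})}\le C\varepsilon_L|l|^{1/4}e^{-2w(|l|)} .
$$
The remaining coefficients are $O(\varepsilon_L)$. Thus $\|F_j\|_w\le C\varepsilon_L$, and we take $\tilde q_j=q_j+F_j$ with $L$ large. ∎

## 5. The high-frequency estimate

Throughout this section $\|q_j\|_w\le R$, and constants are uniform in such $q$. Put
$$
D(t)=(1-x_0)q_0(t)-x_0q_1(t).
$$
We first replace the eigenfunctions by Floquet solutions. For classical boundary conditions, expansions in such solutions were developed by Chow, Lu and Mallet-Paret [4]. We need estimates in $X_w$ and the first correction term.

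**Lemma 5.** *For all $n\ge n_0(R)$, system (2.1) has a solution*
$$
\varphi_n(t)=\exp\Big(-\lambda_nt-\int_0^t\beta_n\Big)(e_n+v_n(t)),\qquad v_n=\sum_{m\ne n}v_{nm}e_m,
$$
*with $\|\beta_n\|_w\le Cn^{-2}$ and $\sum_m\|v_{nm}\|_w\le Cn^{-3}\log n$. The function $M_n=\mu(e_n+v_n)$ satisfies*
$$
\|M_n-\mu(e_n)\|_w\le Cn^{-3}\log n.\tag{5.1}
$$
*If $r=0$, then, uniformly in $t$,*
$$
M_n(t)=e_n(x_0)-\gamma_nk_n^{-3}\cos(k_nx_0-\vartheta_n)\,D(t)+O(n^{-4}).\tag{5.2}
$$

*Proof.* Let $q_{ml}=\sum_jq_je_m(j)e_l(j)$, so that $\|q_{ml}\|_w\le C(m+2)^{-1}(l+2)^{-1}$. In the basis $(e_m)$, the equations to be solved are
$$
\beta_n=q_{nn}+\sum_{l\ne n}q_{nl}v_{nl},\qquad
(\partial_t+\lambda_m-\lambda_n)v_{nm}=-q_{mn}-\sum_{l\ne n}q_{ml}v_{nl}+\beta_nv_{nm}.\tag{5.3}
$$
For real $a\ne0$, the operator $(\partial_t+a)^{-1}$ has norm at most $1/|a|$ on $X_w$. By (3.4),
$$
\sum_{m\ne n}\frac1{(m+2)|\lambda_m-\lambda_n|}\le\frac{C\log n}{n^2},\qquad\sum_{m\ne n}\frac1{(m+2)|\lambda_m-\lambda_n|^2}\le\frac C{n^3}.
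$$
So (5.3) is a fixed point equation on the unit ball of $\ell^1(X_w)$. The map has Lipschitz constant $O(n^{-2}\log n)$, and its value at zero is $O(n^{-3}\log n)$. For large $n$, the contraction principle gives the solution, the two bounds, and (5.1).

The last two terms of (5.3) contribute $O(n^{-5}\log^2n)$ to $\sum_m\|v_{nm}\|_w$. Moreover, $\|(\partial_t+a)^{-1}f-f/a\|_\infty\le Ca^{-2}\|f\|_w$. For $r=0$ we obtain
$$
M_n(t)=e_n(x_0)+\sum_jq_j(t)Z_j(x_0)+O(n^{-4}),\qquad Z_j=-\sum_{m\ne n}\frac{e_m(j)e_n(j)}{\lambda_m-\lambda_n}\,e_m .
$$
By first-order perturbation theory, $Z_j$ is the derivative at $q=0$ of the normalized eigenfunction with respect to a *constant* potential $q_j$. That eigenfunction is $\gamma\sin(kx-\zeta_0)$, where
$$
\tan\zeta_i=\frac k{k^2-q_i},\qquad k=n\pi+\zeta_0+\zeta_1,\qquad\gamma^{-2}=\frac12+\sum_{i=0,1}\Big(\sin^2\zeta_i-\frac{\sin2\zeta_i}{4k}\Big).
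$$
Implicit differentiation at $q=0$ gives $\partial_{q_j}\zeta_i=\delta_{ij}k_n^{-3}+O(n^{-5})$ and $\partial_{q_j}\gamma=O(n^{-4})$. The phase at $x_0$ equals $n\pi x_0-(1-x_0)\zeta_0+x_0\zeta_1$, and (5.2) follows. ∎

Increase $n_0$ so that $\sum_{n\ge n_0}\sup_t\|v_n(t)\|^2\le1/16$, $\lambda_{n_0-1}\ge1$ and $\lambda_{n_0}-\lambda_{n_0-1}\ge2R$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_m:m<n_0\}$, and let $Q=\mathrm{Id}-P$.

**Lemma 6.** *Every solution of (2.1) on $[0,T]$ has the form $\varphi=\varphi_*+\sum_{n\ge n_0}c_n\varphi_n$, where $(c_n)\in\ell^2$ and $\varphi_*$ is a solution with $Q\varphi_*(0)=0$. Put $a_{n_0-1}=\|\varphi_*(0)\|$ and $a_n=|c_n|$ for $n\ge n_0$. Then*
$$
\sup_{[0,T]}|\mu(\varphi_*)|\le Ca_{n_0-1},\qquad a_ne^{-\lambda_nT}\le C\|\varphi(T)\|\quad(n\ge n_0-1).
$$

*Proof.* Consider the operator that fixes $e_m$ for $m<n_0$ and sends $e_n$ to $e_n+v_n(0)$ for $n\ge n_0$. It is within $1/4$ of the identity, hence invertible. This gives the expansion. The first bound follows from (3.1).

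Let $\mathcal E=\|P\varphi_*\|^2-\|Q\varphi_*\|^2$. Then
$$
\tfrac12\mathcal E'\ge-\lambda_{n_0-1}\|P\varphi_*\|^2+\lambda_{n_0}\|Q\varphi_*\|^2-R\|\varphi_*\|^2\ge-(\lambda_{n_0-1}+R)\,\mathcal E .
$$
Consequently $p:=\|P\varphi_*(T)\|$ satisfies $p\ge\|Q\varphi_*(T)\|$ and $p\ge c\,a_{n_0-1}$.

Write $\varphi(T)=\varphi_*(T)+\sum d_n(e_n+v_n(T))$, and let $d=\|(d_n)\|_{\ell^2}$. Then
$$
\|P\varphi(T)\|\ge p-\tfrac14d,\qquad\|Q\varphi(T)\|\ge\tfrac34d-p .
$$
Hence $d\le4\|\varphi(T)\|$ and $p\le2\|\varphi(T)\|$. Since $|d_n|\ge c\,a_ne^{-\lambda_nT}$, the lemma follows. ∎

The next lemma uses the phase shift $\vartheta_n$ caused by the dynamic boundary conditions. Its analogue for Dirichlet conditions is false at every rational point.

**Lemma 7.** *Let $r=0$ and $x_0\ne1/2$. If $n<n'$ are resonant and $n$ is large, then $n'>2n$.*

*Proof.* Put $c_*=(2x_0-1)/\pi^2$. By (3.3), $k_nx_0-\vartheta_n=\pi(nx_0+c_*/n)+O(n^{-3})$. If $n$ is resonant, there is thus an integer $p=nx_0+c_*/n+O(n^{-5/2})$. Let $p'$ be the corresponding integer for $n'$. If $n'\le2n$, then
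$$
n'p-np'=c_*\Big(\frac{n'}n-\frac n{n'}\Big)+O(n^{-3/2}).
$$
The bracket lies in $[1/n,3/2]$, and $0<|c_*|<\pi^{-2}$. For large $n$, this integer would be nonzero and of modulus less than one. ∎

We can now state the main estimate.

**Proposition 8.** *Let $\mathcal I(w)<\infty$, $q^*\in X_w^2$ and $0<\tau<T$. Assume that the actuator is nonresonant, or that $r=0$ and $(1-x_0)q_0^*-x_0q_1^*$ is not constant on $(0,\tau)$. There are a neighbourhood $U$ of $q^*$ and a constant $C$ such that all solutions of (2.1) with $q\in U$ satisfy*
$$
\|\varphi(\tau)\|\le C\big(\|\mu(\varphi)\|_{L^2(0,T)}+\|\varphi(T)\|\big).
$$

*Proof.* Let $K=\kappa w$, where now $\kappa>0$ is small. It depends only on $C_w$ and is fixed in Step 5. For $\lambda\ge1$, put
$$
\rho(\lambda)=\int_\lambda^\infty\frac{ds}{sK(s)},\qquad\Phi(\lambda)=-\int_1^\lambda\rho .
$$
Then $\rho\to0$, $\Phi\le0$, $\Phi(\lambda)=o(\lambda)$ and $\Phi''=1/(\lambda K)$. An integer $n_1\ge2n_0$ will be increased finitely many times, independently of $q\in U$ and of $\varphi$.

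**Step 1. Choice of observation times.** We find a compact interval $I\subset(0,\tau)$ and a bounded neighbourhood $U$ with the following property. For each $q\in U$ there is $s\in I$ such that
$$
t_n:=s+\rho(\lambda_n)\in I,\qquad|M_n(t_n)|\ge n^{-7/2}\qquad(n\ge n_1).\tag{5.4}
$$
We take $s$ in the left half of $I$, so the first condition holds for large $n_1$. By (5.1), the second holds for all large $n$ that are not resonant. This settles the nonresonant case.

In the other case, choose $I$ and $U$ so that $|D|\ge c$ and $|D'|\ge c$ on $I$ for all $q\in U$. For large resonant $n$, the cosine in (5.2) has modulus at least $1/2$.

If $x_0=1/2$, then $e_n(x_0)=\gamma_n\sin(n\pi/2)$ vanishes for these $n$. So $|M_n|\ge cn^{-3}$ on $I$, and (5.4) holds.

If $x_0\ne1/2$, then (5.2) and $|D'|\ge c$ show that $\{t\in I:|M_n(t)|<n^{-7/2}\}$ has measure at most $Cn^{-1/2}$. By Lemma 7, the sum of these measures over resonant $n\ge n_1$ is $O(n_1^{-1/2})$, hence less than $|I|/2$. Some $s$ in the left half of $I$ therefore satisfies (5.4).

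**Step 2. The maximal term.** We use the comparison device of Wiman–Valiron theory [8]. For $\varphi\ne0$, let
$$
\mathcal M=\max_{n\ge n_0-1}a_ne^{-\lambda_ns+\Phi(\lambda_n)},
$$
and let $N$ be an index at which the maximum is attained. Since $s\le\max I<\tau$ and $\Phi(\lambda)=o(\lambda)$,
$$
\|\varphi(\tau)\|\le C\sum_na_ne^{-\lambda_n\tau}\le C\mathcal M .
$$
If $N\le n_1$, Lemma 6 gives $\mathcal M\le C\|\varphi(T)\|$, and we are done.

Suppose $N>n_1$. Put $t=t_N$, and normalize $\varphi$ by $a_Ne^{-\lambda_Nt}=1$. Since $(\lambda\rho+\Phi)'=-1/K$,
$$
\mathcal M=e^{\lambda_N\rho(\lambda_N)+\Phi(\lambda_N)}\le\exp\Big(\rho(1)-\frac{\lambda_N-1}{K(\lambda_N)}\Big)\le Ce^{-6N}.
$$
Define $F(z)=e^{k_Nz}\mu(\varphi(t+z/k_N))$ for $-1\le z\le1$. It suffices to prove
$$
\|F\|_{L^2(-1,1)}\ge e^{-N},\tag{5.5}
$$
because then $\|\mu(\varphi)\|_{L^2(0,T)}\ge k_N^{-1/2}e^{-k_N-N}\ge e^{-6N}$.

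Put $\xi_n=(\lambda_n-\lambda_N)/k_N$ and $K_*=K(2\lambda_N)$. Then $|\xi_n|\ge c|n-N|$ and $1\le K_*\le\kappa C_w^2w(N)$. The maximality of $N$ means that $a_ne^{-\lambda_nt}\le e^{-\Delta_n}$, where
$$
\Delta_n=\Phi(\lambda_n)-\Phi(\lambda_N)-\Phi'(\lambda_N)(\lambda_n-\lambda_N)\ge\frac{|\xi_n|\min(|\xi_n|,k_N)}{4K_*}.
$$
The last inequality follows from $\Phi''\ge1/(2\lambda_NK_*)$ on $[1,2\lambda_N]$, and from convexity beyond.

Let $\mathcal N=\{n:N/2\le n\le2N\}$. Consecutive $\xi_n$ with $n\in\mathcal N$ differ by at least $3$, and $|\xi_n|\ge k_N/2$ outside $\mathcal N$. Therefore
$$
4|\xi_n|-\Delta_n\le16K_*,\qquad\sum_ne^{-\Delta_n}\le C\sqrt{K_*},\qquad\sum_{n\notin\mathcal N}e^{|\xi_n|-\Delta_n}\le Ce^{-N}.\tag{5.6}
$$

**Step 3. An entire approximation of $F$.** For $f\in X_w$, let $f^N=\sum_{|l|\le N}\hat f(l)e^{i\nu l\,\cdot}$. On the real axis, $|f-f^N|\le e^{-w(N)}\|f\|_w$. On the strip of half-width $4/k_N$ around it, $|f^N|+|(f^N)'|\le C\|f\|_w$. Put $\alpha_n=c_ne^{-\lambda_nt}$ and
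$$
g_n(z)=\exp\Big(-\int_0^{t+z/k_N}\beta_n^N\Big)M_n^N(t+z/k_N),\qquad H(z)=\sum_{n\in\mathcal N}\alpha_ne^{-\xi_nz}g_n(z).
$$
By (3.1), $\mu$ may be applied termwise to the expansion of Lemma 6. We count $\varphi_*$ as the term of index $n_0-1\notin\mathcal N$. Lemmas 5 and 6 and (5.6) give
$$
B:=\max_{|z|\le4}|H|\le CNe^{16K_*},\qquad\max_{[-1,1]}|F-H|\le CNe^{16K_*-w(N)}.\tag{5.7}
$$
The bound on $\beta_n$ and (5.1) also give
$$
|g_n(z)-g_n(0)|\le CN^{-3}|g_n(0)|+CN^{-4}\log N\qquad(n\in\mathcal N,\ |z|\le4).\tag{5.8}
$$

**Step 4. A lower bound in imaginary time.** Let $S=\max_{n\in\mathcal N}|\alpha_ng_n(0)|$. We have $|\alpha_N|=1$, and $e^{-w(N)}$ decays faster than any power of $N$. So (5.4) gives $S\ge cN^{-7/2}$.

Ingham's inequality [9] states that
$$
\int_{-2}^2\Big|\sum_nd_ne^{-i\xi_n\sigma}\Big|^2d\sigma\ge c\sum_n|d_n|^2,
$$
with an absolute constant $c>0$, whenever the real numbers $\xi_n$ have gaps at least $3$. Apply it with $d_n=\alpha_ng_n(0)$. Using (5.6) and (5.8), we get
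$$
\max_{|z|\le2}|H|\ge cS-CN^{-2}S-C\sqrt{K_*}\,N^{-4}\log N\ge cN^{-7/2},\tag{5.9}
$$
because $K_*$ is at most a power of $\log N$.

**Step 5. Return to real time.** Let $h=\max_{[-1,1]}|H|$. The two-constants theorem in the disc $|z|<4$ slit along $[-1,1]$ gives
$$
\max_{|z|\le2}|H|\le h^\theta B^{1-\theta},
$$
with an absolute $\theta\in(0,1)$. Since $|H'|\le B$ on $[-1,1]$, we also have $\|H\|^2_{L^2(-1,1)}\ge h^3/(8B)$. With (5.7) and (5.9), this yields
$$
\|H\|_{L^2(-1,1)}\ge N^{-C}e^{-C_1K_*},
$$
where $C_1$ is an absolute constant.

Fix $\kappa$ so that $(C_1+16)\kappa C_w^2\le1/2$. The ratio of the error in (5.7) to this lower bound is then at most $N^{C}e^{-w(N)/2}$, which tends to zero. Hence $\|F\|_{L^2(-1,1)}\ge\frac12N^{-C}e^{-C_1K_*}\ge e^{-N}$ when $n_1$ is large. This is (5.5). ∎

## 6. Null controllability

We begin with a compactness–uniqueness argument. For other uses of this method in null controllability, see [7, 15].

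*Proof of Theorem 2.* Put $\tau=T-T'$. If the conclusion fails, there are $q^k\to q$ in $X_w^2$ and corresponding solutions $\varphi^k$ with $\|\varphi^k(T)\|=1$ and $\mu(\varphi^k)\to0$ in $L^2(0,T)$. By Proposition 8, a subsequence of $\varphi^k(\tau)$ converges weakly in $\mathbb L^2$. Let $\varphi$ be the solution on $[\tau,T]$ with potentials $q$ that starts from the limit.

By (3.1), for each $t>\tau$ we have $\varphi^k(t)\rightharpoonup\varphi(t)$ in $\mathbb H^1$, hence uniformly on $[0,1]$. So $\|\varphi(T)\|=1$ and, by Fatou's lemma, $\mu(\varphi)=0$ on $(\tau,T)$. This contradicts approximate controllability at time $T'$. ∎

It remains to show that approximate controllability is generic.

**Lemma 9.** *Let $x_0\neq1/2$. Let $X$ be $X_w$, for any weight, or $C^k([0,T])$ with $0\le k\le\infty$. For all $b$ in a residual subset of $X^2$, system (1.1) is approximately controllable at every time $T'\in(0,T]$.*

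*Proof.* By symmetry we may assume $x_0<1/2$. Suppose that $q_0$ is not of Gevrey class 2 on any subinterval of $[0,T]$. Let $\varphi$ solve (2.1) on some time interval, with $\mu(\varphi)=0$. Put
$$
E(t,x)=\varphi(t,x)+\varphi(t,2x_0-x),\qquad0<x<2x_0 .
$$
The mean of $E(t,\cdot)$ over $[x-r,x+r]$ solves the heat equation for $r<x<2x_0-r$. It is even about $x_0$ and vanishes there, so it vanishes identically. Thus $E=0$ if $r=0$, and $E(t,x)=E(t,x+2r)$ if $r>0$. For small $x>0$ we obtain, respectively,
$$
\varphi(t,x)=-\varphi(t,2x_0-x),
$$
$$
\varphi(t,x)=-\varphi(t,2x_0-x)+\varphi(t,x+2r)+\varphi(t,2x_0-2r-x).
$$
At $x=0$, all arguments on the right are interior points. So $\varphi$ extends across $x=0$ as a solution of the heat equation. Near any time at which $\varphi(t,0)\ne0$, the function $q_0=\big((\partial_x\varphi-\partial_t\varphi)/\varphi\big)(\cdot,0)$ would then be of Gevrey class 2. Hence $\varphi(\cdot,0)=0$. The boundary condition gives $\partial_x\varphi(\cdot,0)=0$, and so $\varphi=0$.

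We now show that such $q_0$ form a residual set. Fix an integer $M\ge1$ and an interval $J\subset[0,T]$ with rational endpoints. Consider the set of $f\in X$ that are smooth on $J$ and satisfy $\sup_J|f^{(m)}|\le M^{m+1}(m!)^2$ for all $m$. It is closed, convex and symmetric. If it had an interior point, it would be a neighbourhood of zero. But $e^{-l^{1/3}}\cos(\nu lt)$ tends to zero in $X$ and, for large $l$, violates the bound at $m=\lfloor(\nu l/2M)^{1/2}\rfloor$. These countably many sets are therefore nowhere dense. ∎

*Proof of Theorem 1.* (a) Trigonometric polynomials of period $2T$ are dense in $X$. So the potentials $\tilde q$ given by Proposition 4 are dense in $X^2$. When $X=C^k([0,T])$, we apply that proposition with any weight such that $\mathcal I(w)=\infty$.

The associated solutions satisfy $\mu(\varphi)\equiv0$, because they are odd about $x_0$, and $\varphi(T)\ne0$. Hence approximate controllability and (3.2) both fail on a dense set. By (3.1), the potentials satisfying (3.2) with a given integer $C$ form a closed set, which is thus nowhere dense. Null controllability therefore holds only on a meagre set. Lemma 9 completes the proof.

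(b) The pairs for which $(1-x_0)b_0-x_0b_1$ is not constant on $(T/2,T)$ form an open dense set. Its intersection with the residual set of Lemma 9 is dense. By Theorem 2 with $T'=T/2$, each point of this intersection has a neighbourhood of null controllable pairs. ∎

**Remark.** The negative conclusions of Theorem 1(a) use only the symmetry of the actuator. They remain true if all controls $v(t,x)$ that are supported in the actuator interval and even about $x_0$ are allowed.

The hypothesis $x_0\ne1/2$ cannot be dropped from the density statement. For $\mu=\delta_{1/2}$, a solution with $\mu(\varphi)=0$ is odd about $1/2$, so $(q_0-q_1)\varphi(\cdot,0)=0$. If $q_0-q_1$ has no zero, the Cauchy data of $\varphi$ at $x=0$ vanish, and $\varphi=0$.

## 7. Examples

**Zero potentials.** We have $\mu(e_n)=e_n(x_0)\sin(k_nr)/(k_nr)$, the quotient being $1$ when $r=0$. The set of points for which $n$ is resonant has measure $O(n^{-5/2})$. The corresponding set of pairs $(x_0,r)$ has measure $O(n^{-3/2}\log n)$. By the Borel–Cantelli lemma, almost every point and almost every interval is nonresonant. Almost all of them also satisfy $\mu(e_n)\ne0$ for every $n$, which is the condition for approximate controllability when $b=0$.

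For these actuators, Theorem 2 gives null controllability for all small potentials in $X_w^2$ if $\mathcal I(w)<\infty$. By Theorem 1(a), potentials that are arbitrarily small in $C^\infty$ destroy even approximate controllability.

When $b=0$ there are also many bad points. Since the zeros of the $e_n$ are dense, the set of $x_0$ with $|e_n(x_0)|<e^{-n^3}$ for infinitely many $n$ is residual. At such points (3.2) fails for every $T$, as in [5]. Corollary 3 says that replacing $b_0=0$ by $\varepsilon t$ or $\varepsilon\sin t$, with $\varepsilon\ne0$, removes all bad points at once.

*Proof of Corollary 3.* Choose a weight with $\mathcal I(w)<\infty$. The potentials agree on $[0,T]$ with elements of $X_w$, and condition (ii) of Theorem 2 holds with $T'=T/2$. It remains to check approximate controllability.

Let $\varphi$ solve (2.1) on $[\tau,T]$, $\tau=T/2$, with $\varphi(\cdot,x_0)=0$. On $(x_0,1)$ it solves an autonomous self-adjoint problem, with a Dirichlet condition at $x_0$ and a dynamic condition at $1$. The eigenvalues $\sigma_n$ of that problem are real and simple, and $\sigma_n\sim cn^2$. Thus
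$$
\varphi(t,x)=\sum_nd_ne^{-\sigma_n(t-\tau)}s_n(x),\qquad s_n(x)=\frac{\sin(\sqrt{\sigma_n}\,(x-x_0))}{\sqrt{\sigma_n}},\qquad d_n=O(n).
$$
The series solves the heat equation for all $t>\tau$ and $x\in\mathbb R$. By analyticity in $x$, it represents $\varphi$ on all of $[0,1]$. The condition at $x=0$ becomes $q_0h=g$, where
$$
h=\sum_nd_ns_n(0)e^{-\sigma_n(t-\tau)},\qquad g=\sum_nd_n\big(s_n'(0)+\sigma_ns_n(0)\big)e^{-\sigma_n(t-\tau)} .
$$
By analyticity in $t$, this identity holds for all $t>\tau$.

If $h\not\equiv0$, then $g\not\equiv0$. Comparing leading terms gives $q_0(t)\sim c\,e^{\sigma t}$ as $t\to\infty$, with $c\ne0$ and $\sigma\in\mathbb R$. No nonconstant polynomial or periodic function behaves in this way. So $h=g=0$. Since $s_n(0)$ and $s_n'(0)$ cannot both vanish, all $d_n$ are zero, and $\varphi=0$. ∎

## 8. Conclusion and Perspectives

With a distributed control, boundedness of the boundary potentials is enough for null controllability [1]. With one scalar control acting at a point or on an interval not centred at $1/2$, even $C^\infty$ regularity is generically not enough. For every point other than $1/2$ and almost every interval, the generic behaviour in the scale $X_w$ changes exactly when $\int^\infty d\tau/(\tau w(\tau))$ becomes finite.

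Several questions remain open. We have not treated the variable diffusivity and the interior potential $a(t,x)$ allowed in [1]. We have not decided generic $C^\infty$ null controllability at the midpoint, nor the positive result for resonant intervals. Finally, Theorem 1(a) fixes the actuator and varies the potentials. We do not know whether, for every fixed pair of bounded potentials, almost every point gives null controllability, or how the picture changes for moving point controls such as those of [3, 10].
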